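# ONE BET PROVES THE CEILING ON HEARING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that hears a user's voice can outperform one that reads only her words. Anonymous (2026) bound the difference for conversations with finite sets, a finite horizon and fixed user laws. If returns lie in an interval of width $R$, a hearing policy beats the best transcript-only policy by at most $R\sqrt{I/2}$, where $I$ sums, over that policy's turns, the new information each voice carries about the hidden state. Their proof builds a second conversation with fake voices, then applies the chain rule for relative entropy, a total-variation bound and Pinsker's inequality. We prove the same theorem, with the same hypotheses and constant, from three facts: an average is at most a maximum, the logarithm is concave, and $s(1-s)\le\frac14$. The bound for one decision is a special case. Of the earlier tools only the two-point case of Pinsker's inequality remains, as a one-line integral, and we show that the theorem itself implies that case.

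## 1 INTRODUCTION

A spoken system receives each reply twice, as words and as a voice. Anonymous (2026) ask how much the second channel can be worth and answer with a ceiling in terms of conditional mutual information. Their Theorem 1 treats one decision. Their Theorem 2, the main result, treats a whole conversation, in which the system's acts change what the user says next.

However, the known proof passes through more objects than the statement mentions. It defines a second law on conversations, recognizes that law as the play of a policy that does not hear, computes the relative entropy between the two laws, and converts it first to total variation and then to return. We work with the running policy's own law and one finite sum.

**One bet.** Rescale the return to a score $g\in[0,1]$. Suppose the hearing policy averages $m$ and the best deaf policy averages $v$, with $0<v<m<1$. Stake one unit on the outcome, at odds that are fair for the best deaf policy, so that the bet pays

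$$F=\frac mv\,g+\frac{1-m}{1-v}\,(1-g).$$

No deaf policy expects more than $1$ from this bet. The information $I$ is the mean of $\log L$, where $L$ is a product with one factor for each voice. Dividing by $L$ cancels the only factors that tie the voices to the hidden state, so $\mathbb E[F/L]\le1$ for the hearing policy. Concavity of the logarithm then gives

$$I\;\ge\;\mathbb E\log F\;\ge\;\int_v^m\frac{m-s}{s(1-s)}\,ds\;\ge\;2(m-v)^2,$$

which is the ceiling.

**Findings.** In the finite model of Anonymous (2026), this argument proves both theorems in full. It also shows that the integral, a binary relative entropy, is itself at most $I$. That sharper bound is attained whenever $v$ is rational. The betting idea and the integral are classical (Section 4); our contribution is the shorter route they give to this theorem.

Section 2 states the results, Section 3 compares the proofs, and Appendix A contains the complete argument.

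## 2 PROBLEM FORMULATION

We recall the model and the two theorems, then state the inequality that yields both. Logarithms are natural.

**The problem.** The user has a hidden state $x_t=(\theta,e_t)$, made of a fixed type and a changing affect. Each act of the system either continues the conversation or ends it.

**Definition 1** (Two-channel conversation problem; Anonymous, 2026)**.** The sets of hidden states, acts, words and voices are finite. Fix a horizon $H\ge1$, a turn cost $c>0$ and a payoff $r(\theta,a)\in[0,1]$ for each ending act. Draw $x_1$ from a prior $\mu$, and write $h_t=(a_1,w_1,\dots,a_{t-1},w_{t-1})$. At turn $t$ the system picks an act $a_t$, which must be an ending act if $t=H$. A continuing act is followed, in order, by

$$x_{t+1}\sim T(\cdot\mid x_t,a_t),\qquad w_t\sim p_w(\cdot\mid x_{t+1},h_t,a_t),\qquad z_t\sim p_z(\cdot\mid x_{t+1},h_t,a_t,w_t),$$

where $T$ preserves the type. Ending at turn $\tau$ yields $G=r(\theta,a_\tau)-c\tau$. A *hearing* policy draws $a_t$ from a law that depends on $(h_t,z_{1:t-1})$, and a *deaf* policy from a law that depends on $h_t$ only. Write $V(\pi)=\mathbb E_\pi G$, and write $V^*_{WZ}$ and $V^*_W$ for its maxima over the two classes.

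The return ranges over $[-cH,1-c]$, whose width is $R=1+c(H-1)$. The source names one ending act *fold*; it needs no special treatment here.

**One decision.** Let $V(W)$ and $V(W,Z)$ be the largest conditional expected payoffs given the words, and given both channels.

**Theorem 1** (Value of hearing; Anonymous, 2026, after Wei, 2024)**.** *For finite-valued $\theta,W,Z$ with any joint law, finitely many acts, and payoffs $u(\theta,a)\in[0,1]$,*

$$0\le\mathbb E[V(W,Z)]-\mathbb E[V(W)]\le\sqrt{\tfrac12I(\theta;Z\mid W)}.$$

*For a finite-valued affect $e$ with $\theta\perp\!\!\!\perp Z\mid(e,W)$, also $I(\theta;Z\mid W)\le I(e;Z\mid W)$.*

**A conversation.** Fix a hearing policy $\pi$ and let $P$ be the law of its conversation. Let $S_t=(h_t,z_{1:t-1},a_t,w_t)$ collect everything observed before $z_t$. For $t<H$ put

$$\iota_t=\mathbb E_\pi\Big[\mathbf 1[\tau>t]\;\mathrm{KL}\big(P(x_{t+1},z_t\mid S_t)\,\big\|\,P(x_{t+1}\mid S_t)\otimes P(z_t\mid S_t)\big)\Big],\qquad I=\sum_{t<H}\iota_t.$$

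**Theorem 2** (Value of hearing over a conversation; Anonymous, 2026)**.** *In the setting of Definition 1, every hearing policy $\pi$ satisfies*

$$V(\pi)-V_W^*\;\le\;R\sqrt{\tfrac12\sum_{t=1}^{H-1}\iota_t}\;\le\;R\sum_{t=1}^{H-1}\sqrt{\tfrac12\iota_t}.$$

*In particular $V^*_{WZ}-V^*_W$ obeys these bounds when the $\iota_t$ are those of an optimal hearing policy.*

**What the bet shows.** The *transcript* is the sequence of all acts and words. A *score* is any real function of the hidden states and the transcript, but not of the voices. Let $q_t(\cdot\mid S_t)$ be the conditional law of $z_t$ given $S_t$ under $P$, and set

$$L=\prod_{t<\tau}\frac{p_z(z_t\mid x_{t+1},h_t,a_t,w_t)}{q_t(z_t\mid S_t)}.$$

**Lemma 1** (Dividing out the voice)**.** *In the setting of Definition 1, for every hearing policy $\pi$ and every score $F\ge0$, some deaf policy $\sigma$ has $\mathbb E_\pi[F/L]\le\mathbb E_\sigma F$.*

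After the division, the sums over acts and voices are averages whose weights ignore the hidden state. Replacing the averages over acts by maxima leaves a quantity that the voices do not affect, and that quantity is the value of a deaf policy.

Write $\mathrm{kl}(m,v)=m\log\frac mv+(1-m)\log\frac{1-m}{1-v}$, extended by continuity when $v=0$ or $m=1$.

**Theorem 3** (The ceiling for any bounded score)**.** *In the setting of Definition 1, let $g$ be a score with values in $[0,1]$. Let $m=\mathbb E_\pi g$, and let $v$ be the largest mean of $g$ under a deaf policy. If $m>v$, then*

$$2(m-v)^2\;\le\;\mathrm{kl}(m,v)\;\le\;I.$$

Theorem 2 is the case $g=(G+cH)/R$, and the upper bound of Theorem 1 is the case of one listening turn.

## 3 COMPARISON

### 3.1 WHAT DOES THE NEW PROOF REMOVE?

It removes the second conversation and the general results used to analyze it. The proof in Anonymous (2026), the only one of Theorem 2 that we know, is brief on the page because it quotes those results. Appendix A quotes none of them.

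| Task | Anonymous (2026) | This paper |
|---|---|---|
| Reach a deaf policy | Feed $\pi$ fake voices and recognize the result as deaf | Bound averages by maxima in one sum |
| Bring in $\sum_t\iota_t$ | Chain rule for relative entropy between two laws | Logarithm of a product |
| Pass from information to return | Total-variation bound and Pinsker's inequality | Concavity of $\log$ and one integral |
| Treat one decision | A separate argument | The case $H=2$ |

The first row hides a step. A policy fed fake voices remembers them, so it is not literally a function of $h_t$, as Definition 1 requires of a deaf policy. Kuhn's theorem (Kuhn, 1953), or an equivalent argument, supplies the conversion. The source treats it as evident, and its Lean statement compares against the fake-fed value instead of $V_W^*$. Lemma 1 needs no conversion, because the policy it produces is a deterministic function of $h_t$.

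### 3.2 COULD THE INTEGRAL BE AVOIDED?

Not the inequality it proves. That inequality, $\mathrm{kl}(m,v)\ge2(m-v)^2$, is the two-point case of Pinsker's, and the following example makes it a consequence of either theorem.

**Proposition 1** (The bet loses nothing)**.** *For every rational $v\in(0,1)$ and every $m\in(v,1]$, some decision problem as in Theorem 1 has $\mathbb E[V(W)]=v$, $\mathbb E[V(W,Z)]=m$ and $I(\theta;Z\mid W)=\mathrm{kl}(m,v)$.*

Any proof of the ceiling therefore establishes the two-point inequality as well. The same example recovers the source's result that the constant $\frac12$ cannot be lowered (Appendix A.2).

**Limitations.** The argument is still a change of measure: $L$ is the likelihood ratio between the source's real and fake conversations. The saving is that the fake one never has to be constructed or compared with the real one. We keep the assumptions of finite sets and fixed user laws. Unlike the source's proofs, ours have not been machine-checked.

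## 4 RELATED WORK

**Ceilings on the value of an observation.** Theorems 1 and 2 are due to Anonymous (2026), whose one-decision bound sharpens that of Wei (2024). Tuisov (2026) derives the same one-decision constant through Pinsker's inequality, and it also follows from the decoupling lemma of Xu & Raginsky (2017). Majumdar et al. (2023) prove the one-step $\mathrm{kl}$ bound against an open-loop baseline and extend it over time by a recursion. The closest sequential argument outside the source is that of Pacelli & Theodorou (2026). They decouple the sensor from the state in a second path law, apply the Gibbs variational principle, and bound an average over control sequences by the best one. Their baseline observes nothing. The deaf policy here still reacts to words, which is why maxima and sums alternate in Lemma 1.

**Lineage.** The ingredients are borrowed. That side information raises expected log-wealth by at most its information goes back to Kelly (1956) and Barron & Cover (1988), and in causal form to Permuter et al. (2011). Dividing by the exponentiated pointwise information and then applying Jensen's inequality is the method of the feedback Jarzynski equalities (Sagawa & Ueda, 2010; Horowitz & Vaikuntanathan, 2010). Hirono & Hidaka (2015, Theorem 4) use it for sequential gambling, summing from the last round inward. Lemma 1 adapts that calculation to acts that steer the process, using ordinary backward induction (Smallwood & Sondik, 1973).

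The reduction of a bounded score to its two extreme values, and the bound $\mathrm{kl}(m,v)\ge2(m-v)^2$, appear in Hoeffding (1963); the integral proof of the latter is folklore. Garivier et al. (2019) and Gerchinovitz et al. (2020) show that the $\mathrm{kl}$ between two means of a $[0,1]$-valued variable is at most the relative entropy between the laws. Inserting their result into the source's proof would also give Theorem 3, so we regard that statement as a by-product.

## 5 CONCLUSION

In a finite two-channel conversation, dividing a nonnegative score by $L$ leaves a hearing policy no better off than some deaf one. Applied to a single bet on the return, this observation gives the ceiling on hearing with its sharp constant, for one decision and for a conversation alike.

## A PROOFS

Tools: concavity of the logarithm, in the form $\mathbb E\log Y\le\log\mathbb EY$ for a positive variable on a finite set. Expectations run over outcomes of positive probability, on which $0<L<\infty$. Where $S_t$ has probability zero, $q_t(\cdot\mid S_t)$ is an arbitrary law.

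### A.1 THE BOUNDS OF SECTION 2

*Proof of Lemma 1.* Pad every conversation to $H$ turns: after an ending act, the state is frozen and each later word, voice and act is a blank with probability one. Sums and maxima below range over the symbols allowed by the transcript so far.

Write $x$ for the sequence of hidden states, $y$ for the transcript, $\pi_t=\pi(a_t\mid h_t,z_{1:t-1})$ and $q_t=q_t(z_t\mid S_t)$. Put

$$N(x,y)=\mu(x_1)\prod_{t<H}T(x_{t+1}\mid x_t,a_t)\,p_w(w_t\mid x_{t+1},h_t,a_t),\qquad f(y)=\sum_xN(x,y)F(x,y).$$

An outcome has probability $N\prod_t\pi_t\prod_tp_z$, and dividing by $L$ turns each $p_z$ into $q_t$. Neither $\pi_t$ nor $q_t$ involves $x$, so $x$ can be summed first:

$$\begin{aligned}
\mathbb E_\pi[F/L]&\le\sum_{a_1}\pi_1\sum_{w_1}\sum_{z_1}q_1\sum_{a_2}\pi_2\;\cdots\sum_{w_{H-1}}\sum_{z_{H-1}}q_{H-1}\sum_{a_H}\pi_H\,f(y)\\
&\le\max_{a_1}\sum_{w_1}\max_{a_2}\;\cdots\sum_{w_{H-1}}\max_{a_H}f(y).
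\end{aligned}$$

The first line is an inequality only because it includes outcomes of probability zero, whose terms are nonnegative. For the second, work from right to left. The average over $a_t$ is at most the maximum over $a_t$. That maximum depends on $h_t$ alone, so averaging it over $z_{t-1}$ changes nothing.

Let $\sigma$ choose a maximizing $a_t$ at each $h_t$. This policy is deaf, and the last line is the sum of $f(y)$ over the transcripts that follow $\sigma$, which is $\mathbb E_\sigma F$. □

*Proof of Theorem 3.* On $\{\tau>t\}$,

$$\frac{P(x_{t+1},z_t\mid S_t)}{P(x_{t+1}\mid S_t)\,P(z_t\mid S_t)}=\frac{p_z(z_t\mid x_{t+1},h_t,a_t,w_t)}{q_t(z_t\mid S_t)},$$

so $\mathbb E_\pi\log L=I$ by the definition of $\iota_t$.

We may assume $0<v<m<1$; otherwise replace $g$ by $\varepsilon+(1-2\varepsilon)g$, which leaves $I$ unchanged, and let $\varepsilon\downarrow0$. The score

$$F=\frac mv\,g+\frac{1-m}{1-v}\,(1-g)$$

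is positive, is an increasing affine function of $g$, and equals $1$ at $g=v$. Its mean under every deaf policy is thus at most $1$, and Lemma 1 gives

$$\mathbb E_\pi\log F-I=\mathbb E_\pi\log(F/L)\le\log\mathbb E_\pi[F/L]\le0.$$

By concavity, $\log F\ge g\log\frac mv+(1-g)\log\frac{1-m}{1-v}$. Taking means, and using $s(1-s)\le\frac14$,

$$I\;\ge\;m\log\frac mv+(1-m)\log\frac{1-m}{1-v}\;=\;\int_v^m\frac{m-s}{s(1-s)}\,ds\;\ge\;2(m-v)^2.\qquad\square$$

*Proof of Theorem 2.* The first inequality is trivial if $V(\pi)\le V_W^*$. Otherwise apply Theorem 3 to $g=(G+cH)/R$, for which $m-v=(V(\pi)-V_W^*)/R$. The second inequality is $\sqrt{a+b}\le\sqrt a+\sqrt b$ for $a,b\ge0$. The last claim is the case of an optimal $\pi$. □

*Proof of Theorem 1.* The act that is best given $W$ remains available given $(W,Z)$, which proves the lower bound.

For the upper bound take $H=2$, the constant hidden state $\theta$, and one continuing act whose reply is $(W,Z)$. The acts of the decision are the ending acts. Let $g=u(\theta,a_2)$ if $\tau=2$, and $g=0$ if $\tau=1$. Then $v=\mathbb E[V(W)]$. The policy that listens and then acts optimally has $m=\mathbb E[V(W,Z)]$ and $I=I(\theta;Z\mid W)$. If $m=v$ there is nothing to prove, and otherwise Theorem 3 applies.

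Finally, conditional independence gives $P(\theta,e,w,z)=P(\theta,e,w)P(z\mid e,w)$, so

$$I(\theta;Z\mid W)-I(e;Z\mid W)=\mathbb E\log\frac{P(Z\mid\theta,W)}{P(Z\mid e,W)}\le\log\sum_{\theta,e,w,z}P(\theta,e,w)\,P(z\mid\theta,w)=0.\qquad\square$$

### A.2 SHARPNESS

Nothing in this subsection is used above.

*Proof of Proposition 1.* Write $v=k/n$ and fix a $k$-element set $K\subset\mathbb Z_n$. Let $\theta$ be uniform on $\mathbb Z_n$, let $W$ be constant, and let $Z=\theta+\xi$. Here $\xi$ is independent of $\theta$, with mass $m/k$ at each point of $K$ and the smaller mass $(1-m)/(n-k)$ at each other point. The acts are the elements of $\mathbb Z_n$, and $u(\theta,a)=\mathbf 1[a-\theta\in K]$.

Every act wins on exactly $k$ types, so $\mathbb E[V(W)]=v$. Given $Z$, the act $a=Z$ wins on the $k$ most probable types, so $\mathbb E[V(W,Z)]=m$. Since $Z$ is uniform,

$$I(\theta;Z\mid W)=m\log\frac{nm}{k}+(1-m)\log\frac{n(1-m)}{n-k}=\mathrm{kl}(m,v).\qquad\square$$

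**Consequences.** For this example Theorem 1 reads $2(m-v)^2\le\mathrm{kl}(m,v)$. Continuity and the symmetry $\mathrm{kl}(m,v)=\mathrm{kl}(1-m,1-v)$ extend the inequality to all $m,v\in(0,1)$.

Now make the example a conversation with $H=2$, $r=u$ and a fold that pays zero. Then $V_W^*=v-c$, while the policy that listens earns $m-2c$. Theorem 2 reads $m-v-c\le(1+c)\sqrt{\mathrm{kl}(m,v)/2}$, which tends to the same inequality as $c\downarrow0$.

At $v=\frac12$, the integral formula shows that $\mathrm{kl}(m,v)/\big(2(m-v)^2\big)\to1$ as $m\downarrow\frac12$. The constant is therefore sharp in both theorems.
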